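# A Short Proof of Linear Convergence for Hybrid SGD without Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid stochastic gradient descent (HSGD) combines a constant step-size with growing mini-batches. The main theorem of Zhou, Yuan and Feng (NeurIPS 2018) asserts that it converges linearly on strongly convex finite sums under without-replacement sampling (WoRS). We give a short proof of their bound, with their step-size, batch sizes and constants, using one swap of two samples and the triangle inequality. The proof covers a full pass over $n$ convex components. For arbitrary smooth components it covers the first $n/(4\kappa)$ samples, where $\kappa$ is the condition number. The original statement has no such restriction, and we show that it is false without one: with non-convex components it can fail, for every ordering of the data, after $\mathcal O(n\log\kappa/\kappa)$ samples.

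## 1 Introduction

Our setting is the finite-sum problem

$$\min_{x\in\mathcal X} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

with $\mathcal X\subseteq\mathbb R^d$ closed and convex, each $f_i$ $\ell$-smooth, and $f$ $\rho$-strongly convex. Write $\kappa=\ell/\rho$, and let $\Phi_{\mathcal X}$ be the Euclidean projection onto $\mathcal X$. HSGD runs

$$x^{k+1}=\Phi_{\mathcal X}\Big(x^k-\frac{\eta}{s_k}\sum_{i\in\mathcal S_k}\nabla f_i(x^k)\Big)\tag{2}$$

on batches $\mathcal S_k$ of increasing size $s_k$. Under WoRS, the batches are consecutive blocks of one random ordering of the data. Zhou, Yuan and Feng [1, Theorem 1] state that geometrically growing batches then give linear convergence. We refer to this as their main theorem.

**Motivation.** There are two reasons to revisit its proof.

First, the proof is indirect. It constructs two martingales and combines them through a two-phase sampling process. This bounds two moments of the gradient error, which then enter a recurrence with a cross term.

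Second, it has a gap. Lemma 2 in the supplement of [1] concerns a fixed point $x$. Lemma 3 there applies it at $x^k$, which depends on the ordering. This dependence is the main difficulty of WoRS.

**Summary of contributions.** We measure the sampling noise at the minimizer, which is not random, and handle the dependence of $x^k$ on the ordering by one swap. The root-mean-square error then obeys a linear recurrence. No martingale and no variance bound at $x^k$ is needed.

We do not prove the statement exactly as printed in [1], because it is false. Table 1 shows where it holds. For general components, our proof and our counterexample leave only a logarithmic factor between them.

*Table 1: Validity of the bound in [1, Theorem 1].*

| Components | Fraction of the data used | Status |
|---|---|---|
| smooth and convex | up to the whole pass | true, same constants (Theorem 1) |
| smooth | at most $1/(4\kappa)$ | true, same constants (Theorem 1) |
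| smooth | at least $400\ln\kappa/\kappa$, $\kappa$ large | false in general (Theorem 2) |

**Related work.** Friedlander and Schmidt [2] analyzed growing batches drawn afresh at each step; see also [3, Section 5.2]. Shamir [4] studied single-pass WoRS for linear prediction losses.

Our ingredients are known. The swap coupling is due to Nagaraj *et al.* [5], and it rests on the stability argument of Hardt *et al.* [6]. Sherman *et al.* [7] developed it further. They also proved the mean-square contraction (3) below, and observed that it survives the removal of order $n/\kappa$ non-convex components. These two papers [5, 7] are the closest to ours. Measuring noise at the minimizer is standard, both with replacement [8] and without [9].

More recently, Liu [10] and Chen and Zhang [11] combined the swap with recursions on gradient moments to bound objective values. The survey [12, Section 3.1] also reports a last-iterate distance bound of Kim *et al.* for convex components, whose proof we have not seen. These results concern one sample per step. Our contribution is to apply the swap in $L^2$, directly to the gradient-step map. For geometric batches, its cost then has the same order as the ordinary sampling noise.

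On the negative side, Kim *et al.* [13] showed that non-convex components can cause exponential growth under a fixed adversarial ordering. Our counterexample works for all orderings at once. It borrows the idea of storing past samples in the iterate from generalization lower bounds [14, 15].

## 2 Preliminaries

We use the assumptions of [1]. The Euclidean norm is $\|\cdot\|$, and $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$ for a random vector $Z$.

**Definition 1** (Strong convexity and smoothness). *A differentiable function $h$ is $\rho$-strongly convex if $h-\frac\rho2\|\cdot\|^2$ is convex. It is $\ell$-smooth if $\nabla h$ is $\ell$-Lipschitz. Both properties refer to $\mathcal X$ unless another domain is named.*

**Assumption 1** (Bounded deviation). *For all $i$ and all $x\in\mathcal X$, $\|\nabla f_i(x)-\nabla f(x)\|\le G$.*

**Definition 2.** *The incremental first-order oracle (IFO) complexity of a run is the number of component gradients it evaluates.*

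Let $x^*$ solve (1). We need two textbook facts.

- **(F1)** The projection $\Phi_{\mathcal X}$ is 1-Lipschitz, and $x^*=\Phi_{\mathcal X}(x^*-\eta\nabla f(x^*))$ for every $\eta>0$.
- **(F2)** If $h$ is convex and $\ell$-smooth on $\mathbb R^d$, then $\|\nabla h(x)-\nabla h(y)\|^2\le\ell\langle\nabla h(x)-\nabla h(y),x-y\rangle$ [16, Theorem 2.1.5]. Hence $x\mapsto x-\eta\nabla h(x)$ is 1-Lipschitz for $0\le\eta\le2/\ell$.

## 3 Analysis of HSGD under WoRS

Put $b_k=s_0+\dots+s_{k-1}$. As in [1], the run lasts at most one pass, so $b_T\le n$.

> **Algorithm 1** (HSGD under WoRS).
> Given $x^0\in\mathcal X$, draw a uniform permutation $\pi$ of $\{1,\dots,n\}$.
> For $k=0,\dots,T-1$, apply (2) with $\mathcal S_k=\{\pi(b_k+1),\dots,\pi(b_{k+1})\}$.
> Return $x^T$.

The parameters are

$$\eta=\frac{\rho}{\ell^2},\qquad q=\eta\rho=\frac1{\kappa^2},\qquad \zeta=1-\frac q{18},\qquad \sigma_k=\frac{\tau}{\zeta^{k}},\qquad s_k=\lceil\sigma_k\rceil,$$

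where $\tau\ge1$ is the initial batch size before rounding.

In two places we follow the proof in [1, Appendix B.1] rather than the printed statement. The statement has $\rho$ instead of $\rho^2$ in $\zeta$. It also returns a random one of $x^0,\dots,x^{T-1}$, for which the bound already fails at $T=1$. The proof there concerns the last iterate.

We will assume one of the following two conditions.

- **(a)** Every $f_i$ is convex and $\ell$-smooth on $\mathbb R^d$.
- **(b)** $b_T\le n/(4\kappa)$.

Condition (a) includes least squares, logistic regression and softmax regression, which are the convex examples in [1].

### 3.1 A key lemma

Define

$$M_i(x)=x-x^*-\eta\big(\nabla f_i(x)-\nabla f_i(x^*)\big).$$

Expand the square, and use strong convexity of $f$ and smoothness of $f_i$. For every $x\in\mathcal X$ this gives

$$\frac1n\sum_{i=1}^n\|M_i(x)\|^2\le(1-2\eta\rho+\eta^2\ell^2)\|x-x^*\|^2=(1-q)\|x-x^*\|^2.\tag{3}$$

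So a uniform index independent of $x$ gives a contraction in $L^2$. The next index of the permutation does nearly as well.

**Lemma 1.** *Suppose Assumption 1 and either (a) or (b) hold. For $k<T$ and $I=\pi(b_k+1)$,*

$$\|M_I(x^k)\|_{L^2}\le\Big(1-\frac q4\Big)\|x^k-x^*\|_{L^2}+\frac{2\eta G}{\sqrt{\sigma_k}}.$$

The proof is in Appendix A.

### 3.2 Strongly convex functions

**Theorem 1.** *Let $f$ be $\rho$-strongly convex, let each $f_i$ be $\ell$-smooth, and suppose Assumption 1 and either (a) or (b) hold. Let $R=\|x^0-x^*\|>0$ and $\tau\ge 324G^2/(\rho^2R^2)$. Then Algorithm 1, with the parameters above, satisfies*

$$\mathbb E\|x^T-x^*\|^2\le\Big(1-\frac{\rho^2}{18\ell^2}\Big)^T\|x^0-x^*\|^2.$$

Appendix B.1 contains the proof. The further requirement $\tau\ge432G^2/(\ell^2R^2)$ of [1] is not needed. The minimizer may lie on the boundary of $\mathcal X$, whereas the proof in [1] uses $\nabla f(x^*)=0$.

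Summing the batch sizes gives the complexity; see Appendix B.2.

**Corollary 1.** *In Theorem 1, take $\tau=\max\{1,324G^2/(\rho^2R^2)\}$. For $0<\epsilon<R^2$, let $T$ be the least integer with $\zeta^TR^2\le\epsilon$. Then $\mathbb E\|x^T-x^*\|^2\le\epsilon$, and the IFO complexity is at most*

$$N=\frac{36\kappa^2}{\epsilon}\max\Big\{R^2,\frac{324G^2}{\rho^2}\Big\}.$$

*The requirement on $b_T$ is met if $n\ge N$ in case (a), and if $n\ge4\kappa N$ in case (b).*

This is the $\mathcal O(\kappa^2/\epsilon)$ bound of [1, Corollary 1], independent of $n$.

## 4 Limits for Non-convex Components

Theorem 1 fails if both (a) and (b) are dropped.

**Theorem 2.** *Let $\kappa$ be a sufficiently large integer. Set $\rho=1$, $\ell=G=\kappa$, $\tau=324\kappa^4$ and $T=2\kappa^2$, and take $\eta$ and $s_k$ as in Section 3. For every $n$ with*

$$\frac{400\ln\kappa}{\kappa}\le\frac{b_T}{n}\le1,$$

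*there are an instance of (1) satisfying Assumption 1 and a starting point such that, for every permutation,*

$$\|x^0-x^*\|=1/\kappa\qquad\text{and}\qquad\|x^T-x^*\|\ge1.$$

These parameters meet every hypothesis of [1, Theorem 1]. Since $\rho=1$, the two versions of $\zeta$ in that paper coincide.

In the construction, one block of coordinates records which samples have been used. Halfway through the run, this record triggers a small move in a direction along which all unused components are concave. The remaining steps amplify that move exponentially. The dimension is very large, which the hypotheses of [1] allow.

The proof is in Appendix C. There we also show that the same construction contradicts Theorems 2–4 of [1] as stated. We do not study corrected versions of those results, nor Theorem 5 of [1].

## 5 Conclusion

Linear convergence of HSGD under WoRS follows from a mean-square contraction, a variance bound at the minimizer, and one swap. For convex components, this yields the bound of [1] over a whole pass. For general smooth components, the bound holds over a fraction $1/(4\kappa)$ of a pass, and that fraction is optimal up to a factor $\mathcal O(\log\kappa)$.

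## A Proof of Lemma 1

**Case (a).** Draw a uniform index $J$ independently of $\pi$. Exchange the entries $I$ and $J$ of $\pi$, and let $\tilde x^k$ be the $k$-th iterate for the resulting permutation. The position of $J$ is uniform and independent of $\pi$, so the new permutation is again uniform. Hence $(\tilde x^k,J)$ has the same law as $(x^k,I)$.

If $J$ lies outside $\mathcal S_0,\dots,\mathcal S_{k-1}$, then $\tilde x^k=x^k$. Suppose instead that $J\in\mathcal S_j$ for a given $j<k$, which has probability $s_j/n$. Then the first $k$ batches change only by one sample in batch $j$. By Assumption 1, step $j$ separates the two runs by at most $2\eta G/s_j$. By (F1) and (F2), steps $j+1,\dots,k-1$ do not increase this distance. Therefore

$$\mathbb E\|\tilde x^k-x^k\|^2\le\frac{4\eta^2G^2}{n}\sum_{j<k}\frac1{s_j}\le\frac{4\eta^2G^2}{n}\sum_{j<k}\frac{s_{k-j}}{\sigma_k}\le\frac{4\eta^2G^2}{\sigma_k},$$

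where we used $s_js_{k-j}\ge\tau^2\zeta^{-k}\ge\sigma_k$ and $s_1+\dots+s_k\le n$.

Each $M_i$ is 1-Lipschitz by (F2), and $J$ is independent of $x^k$. So (3) gives

$$\|M_I(x^k)\|_{L^2}=\|M_J(\tilde x^k)\|_{L^2}\le\|M_J(x^k)\|_{L^2}+\|\tilde x^k-x^k\|_{L^2}\le\sqrt{1-q}\,\|x^k-x^*\|_{L^2}+\frac{2\eta G}{\sqrt{\sigma_k}}.$$

**Case (b).** Condition on the first $k$ batches. Then $x^k$ is fixed and $I$ is uniform on the unused indices. The used indices form a fraction $p\le1/(4\kappa)$ of the data. By smoothness, each has $\|M_i(x^k)\|\ge(1-1/\kappa)\|x^k-x^*\|$. Removing them from (3), we find that the conditional mean of $\|M_I(x^k)\|^2$ is at most $\|x^k-x^*\|^2$ times

$$\frac{1-q-p(1-1/\kappa)^2}{1-p}=1-q+\frac{2p}{\kappa}\cdot\frac{1-1/\kappa}{1-p}\le1-\frac q2.$$

In both cases the lemma follows from $\sqrt{1-q}\le\sqrt{1-q/2}\le1-q/4$. ∎

## B Proofs of Results in Section 3

### B.1 Proof of Theorem 1

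Let $r_k=\|x^k-x^*\|_{L^2}$ and $\xi_i=\nabla f_i(x^*)-\nabla f(x^*)$. By (F1),

$$r_{k+1}\le\Big\|\frac1{s_k}\sum_{i\in\mathcal S_k}M_i(x^k)\Big\|_{L^2}+\eta\,\Big\|\frac1{s_k}\sum_{i\in\mathcal S_k}\xi_i\Big\|_{L^2}.$$

Every entry of batch $k$ has the same joint law with $x^k$, so the first term is at most $\|M_I(x^k)\|_{L^2}$.

The $\xi_i$ are deterministic, have norm at most $G$, and sum to zero. For distinct positions $a\ne b$ we thus have

$$\mathbb E\langle\xi_{\pi(a)},\xi_{\pi(b)}\rangle=-\frac{\sum_i\|\xi_i\|^2}{n(n-1)}\le0,$$

so the second term is at most $\eta G/\sqrt{s_k}$.

Now Lemma 1 and $G/\sqrt\tau\le\rho R/18$ give

$$r_{k+1}\le\Big(1-\frac q4\Big)r_k+\frac{3\eta G}{\sqrt{\sigma_k}}\le\Big(1-\frac q4\Big)r_k+\frac q6\,\zeta^{k/2}R.$$

Since $r_0=R$ and $1-\frac q4+\frac q6\le\zeta\le\sqrt\zeta$, induction yields $r_k\le\zeta^{k/2}R$ for all $k\le T$. ∎

### B.2 Proof of Corollary 1

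By the choice of $T$, we have $\zeta^{-(T-1)}<R^2/\epsilon$. Since $s_k\le2\sigma_k$,

$$b_T\le\frac{2\tau\zeta^{-(T-1)}}{1-\zeta}\le\frac{36\kappa^2\tau R^2}{\epsilon}=N.$$

The accuracy follows from Theorem 1. ∎

## C Proofs of Results in Section 4

### C.1 The construction

**Lemma 2.** *Let $\ell\ge4$, $0<\eta\le1/\ell$, $1\le K<T$ and $n^{-1/2}\le R\le1$. Take any positive integer batch sizes with $b_T\le n$. Put*

$$p=\frac{b_K}{n},\qquad\delta=\frac{\eta(1-\eta)^T}{\max_{k<T}s_k},$$

*and suppose $p\ell\ge2$. There is an instance with $\ell$-smooth components, $G=\ell$, $\operatorname{diam}\mathcal X=2\sqrt3$, $f(x)=\frac12\|x-x^*\|^2+\mathrm{const}$ and $\|x^0-x^*\|=R$ such that, for every permutation and all $K<k\le T$,*

$$\|x^k-x^*\|\ge\min\Big\{1,\ \frac{\eta p\delta^4}{16}\Big(1+\eta\Big(\frac{p\ell}2-1\Big)\Big)^{k-K-1}\Big\}.\tag{4}$$

*Proof.* **The instance.** Write $x=(w,u,v)$, where $w\in\mathbb R$, $u\in\mathbb R^n$, and $v$ has one coordinate $v_U$ for each $U\subseteq\{1,\dots,n\}$ of size $b_K$. Let $\mathcal X$ be the product of the three closed unit balls. For any $U\subseteq\{1,\dots,n\}$ define

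$$P_U=\{u:\ u_i\ge\delta\text{ for }i\in U,\ \ u_i=0\text{ for }i\notin U\},\qquad \beta_U(u)=\Big(\frac{\delta^2}4-\operatorname{dist}(u,P_U)^2\Big)_+^2.$$

The sets $P_U$ are closed, convex and pairwise at least $\delta$ apart. Hence at most one $\beta_U$ is nonzero at any point. Set

$$f_i(x)=\frac12\|x\|^2-u_i+\sum_{|U|=b_K}\big(\mathbf 1_{\{i\in U\}}-p\big)\Big(\frac\ell4v_U^2+\beta_U(u)\sin v_U\Big).$$

For each $U$, the coefficients $\mathbf 1_{\{i\in U\}}-p$ sum to zero over $i$. So $f$ has the stated form, with $x^*=(0,\mathbf 1/n,0)$. We start at $x^0=(\sqrt{R^2-1/n},0,0)$.

**The hypotheses.** The map $a(u)=u-\Phi_{P_U}(u)$ is 1-Lipschitz, and

$$\nabla\beta_U(u)=-4\big(\delta^2/4-\|a(u)\|^2\big)_+\,a(u).$$

Thus $\beta_U\le\delta^4/16$, $\|\nabla\beta_U\|\le\delta^3/2$, and $\nabla\beta_U$ is $2\delta^2$-Lipschitz. As $\delta\le1/4$, the gradient of $\beta_U(u)\sin v_U$ has norm at most $\frac12$ and is $\frac12$-Lipschitz.

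At any two points, at most two of these terms have a nonzero gradient. Their total contribution to $\nabla f_i$ is therefore bounded by 1 and 1-Lipschitz. It follows that $f_i$ is $(2+\ell/2)$-smooth on the whole space, and that $\|\nabla f_i-\nabla f\|\le2+\ell/2$ on $\mathcal X$. Both bounds are at most $\ell$.

**The trajectory.** Let $U_k=\mathcal S_0\cup\dots\cup\mathcal S_{k-1}$. We claim that $u^k\in P_{U_k}$ for all $k\le T$. This holds at $k=0$. If it holds at $k$, then every $\nabla\beta_U(u^k)$ vanishes, and so

$$u^{k+1}=(1-\eta)u^k+\frac{\eta}{s_k}\mathbf 1_{\mathcal S_k}.$$

This point lies in the unit ball by convexity, so the projection does not alter it. Its unused coordinates are zero, and its used coordinates are at least $\eta(1-\eta)^T/\max_j s_j=\delta$. This proves the claim.

For $|U|=b_K$ we conclude that $\beta_U(u^k)=0$, except that $\beta_{U_K}(u^K)=\delta^4/16$. Hence $v^k=0$ for $k\le K$, and afterwards only the coordinate $t_k=v^k_{U_K}$ is nonzero. Every index sampled from step $K$ onward lies outside $U_K$, so its coefficient for this coordinate is $-p$. Therefore

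$$t_{K+1}=\frac{\eta p\delta^4}{16},\qquad t_{k+1}=\min\Big\{1,\Big(1-\eta+\frac{\eta p\ell}2\Big)t_k\Big\}\quad(k>K).$$

Since $\|x^k-x^*\|\ge t_k$, this gives (4). ∎

### C.2 Proof of Theorem 2

Apply Lemma 2 with $\eta=\kappa^{-2}$, $K=\kappa^2$, $T=2K$ and $R=1/\kappa$. The condition $R\ge n^{-1/2}$ holds because $n\ge\tau$.

Bernoulli's inequality gives $\zeta^T\ge8/9$, so $\tau\le s_k\le2\tau$ for all $k<T$. Hence $b_K\ge b_T/3$, and $p\kappa\ge133\ln\kappa$. Also $(1-\eta)^T\ge1/16$, so $\delta=\Omega(\kappa^{-6})$ and

$$\eta p\delta^4/16=\Omega(\kappa^{-27}).$$

We have $\ln(1+z)\ge z/2$ on $[0,1]$. At $k=T$, the logarithm of the power in (4) is therefore at least

$$\frac{(K-1)\eta}{2}\Big(\frac{p\kappa}2-1\Big)\ge30\ln\kappa$$

for large $\kappa$. The minimum in (4) thus equals 1 once $\kappa$ is large enough. ∎

### C.3 The other general theorems of [1]

In Lemma 2, $\|x^k-x^*\|\ge1$ implies $f(x^k)-f(x^*)\ge\frac12$ and $\|\nabla f(x^k)\|\ge1$. We take $n=b_T$ below.

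For [1, Theorem 2], let $\ell=\kappa$, $\eta=R=1/\kappa$, $K=\kappa$, $T=2K$ and $s_k=\lceil324\kappa^4(1-\frac1{2\kappa})^{-k}\rceil$. Then $p\ge1/5$ and $\delta=\Omega(\kappa^{-5})$, while the power in (4) is $e^{\Omega(\kappa)}$ at $k=T$. For large $\kappa$, the objective gap therefore grows from $1/(2\kappa^2)$ to at least $1/2$, although it is claimed to shrink.

For [1, Theorems 3 and 4], fix $\ell=10^4$, $\eta=1/(2\ell)$ and $R=1$. Take $T=4K$, with $s_k=(k+1)^2$ and $s_k=k+1$ respectively. In both cases $p\ge1/64$, and

$$\ln(\eta p\delta^4/16)\ge-32\eta K-\mathcal O(\ln K).$$

For $k\ge2K$, the logarithm of the power in (4) is at least $38\eta(K-1)$. So for large $K$, every iterate in the second half of the run is at distance at least 1 from $x^*$. Since $\ell$, $G$ and the diameter are fixed, this contradicts both claimed $\mathcal O(1/T)$ bounds. ∎
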